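\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fS}{\mathcal{S}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fP}{\mathcal{P}}
\newcommand{\fU}{\mathcal{U}}
\newcommand{\fC}{\mathcal{C}}
\newcommand{\fK}{\mathcal{K}}
\newcommand{\fE}{\mathcal{E}}
\newcommand{\Pstat}{\fP_{\mathrm{stat}}}
\newcommand{\Pdyn}{\fP_{\mathrm{dyn}}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Compress}{\mathrm{Compress}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

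\title{Robust Behavior Policy Search\\ without Exponential Dependence on the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust behavior policy search looks for a data-collecting policy whose
importance sampling estimate has small variance under every transition model in
an uncertainty set. The existing global guarantee for this problem carries a
factor $C^{2T}$, where $T$ is the horizon and $C$ bounds the importance ratios,
and it assumes an oracle for the worst-case transition. In this work, we remove
the exponential factor and determine the optimal dimension-free rate. After
$n\ge B^2D^2T^2$ exact oracle calls, the minimax excess in worst-case standard
deviation is of order $(\sigma+\sqrt T)BDT/\sqrt n$, where $\sigma$ bounds the
optimal standard deviation, $B$ bounds the features, and $D$ is the parameter
diameter. A second update rule converges geometrically, at a rate that depends
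only on the number of policy parameters. We then address the oracle. For
rectangular uncertainty with a history-dependent adversary, we implement it to
any relative accuracy in polynomial time, which gives an approximation scheme for
the entire min--max problem. For a stationary adversary, no such scheme exists
unless $\mathrm P=\mathrm{NP}$, even at horizon seven.
\end{abstract}

\section{Introduction}
The number of episodes needed to evaluate a reinforcement learning policy is
governed by the variance of the estimator. Behavior policy search (BPS) lowers
this variance by optimizing the policy that gathers the episodes, and corrects
for the change by importance sampling \citep{hanna2017,hanna2024}. The search is
usually run in a simulator whose dynamics are only approximately right.
\citet{chen2026} therefore proposed to minimize the largest variance
$\Phi(\theta)$ over a set of plausible transitions. For linear-softmax policies,
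their main theorem states that $n$ steps of a double-loop gradient method give
\begin{equation}\label{eq:old}
\Phi(\bar\theta)-\Phi^*\le\frac{\sqrt2\,BD\,C^{2T}T^3}{\sqrt n}+\epsilon ,
\end{equation}
where $\Phi^*$ is the optimal value and $\epsilon$ is the average tolerance of
the inner maximization.

Two obstacles separate \eqref{eq:old} from an efficient algorithm. First, the
number of iterations it requires is proportional to $C^{4T}$, which exceeds
$10^{24}$ for $C=2$ and $T=20$. Second, every iteration needs a nearly
\emph{global} maximizer of the variance over transitions, while the gradient
ascent proposed for this step is only shown to approach stationarity.

We remove the first obstacle for arbitrary uncertainty sets, and show that the
answer to the second depends on the adversary. We make four contributions.
\textbf{(1)} In the setting of \eqref{eq:old}, we replace its first term by
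$7(\Phi^*+T)BDT/\sqrt n$ for $n\ge B^2D^2T^2$, and we give a variant with
geometric convergence. Neither bound involves $C$ (Theorem~\ref{thm:main}).
\textbf{(2)} We prove a lower bound for all randomized algorithms that matches
our dimension-free guarantee up to a universal constant
(Theorem~\ref{thm:lower}).
\textbf{(3)} For rectangular sets with a history-dependent adversary, we solve
the inner problem globally, to relative error, in polynomial time. The whole
method then needs no inner oracle (Theorem~\ref{thm:inner} and
Corollary~\ref{cor:end}).
\textbf{(4)} For the stationary adversary of \citet{chen2026}, we prove that
finding a near-optimal behavior policy is NP-hard, so the oracle assumption
cannot be dropped there in general (Theorem~\ref{thm:hard}).

\section{Related Work}
\textbf{Behavior Policy Search.}
\citet{hanna2017} introduced BPS and derived the policy gradient of the variance.
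\citet{hanna2024} showed that the variance is convex for linear-softmax policies.
The analogous convexity for exponential-family proposals is due to
\citet{ryu2014}. These works fix the environment. The robust formulation and the
double-loop template are due to \citet{chen2026}, and \eqref{eq:old} is the best
guarantee for that problem of which we are aware.

\textbf{Robust MDPs and Variance Objectives.}
Rectangular uncertainty, with either stationary or dynamic adversaries, is
standard for expected returns \citep{iyengar2005,nilim2005,wiesemann2013}. For
mean--variance control, \citet{mannor2011} prove hardness results, give additive
approximations in time polynomial in the range of the rewards, and sketch a
set-valued dynamic program. \citet{piribauer2024} computes the maximal variance
of accumulated rewards exactly in exponential time. An importance-weighted return
has a range exponential in $T$, so we need a method whose cost does not depend on
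the range. We adapt two known ideas: pruning sets of quadratic forms inside a
dynamic program \citep{lincoln2006,gaubert2011}, and building a coreset by
normalizing a convex body and then gridding directions \citep{agarwal2004}.

\textbf{Nonsmooth Convex Optimization.}
Our outer updates are classical. Normalized subgradient steps and ellipsoid cuts
drive a supporting hyperplane close to the minimizer, so their error depends only
on how the objective grows near that point
\citep{shor1985,nesterov2004,grimmer2019}. What we add is a sharp growth estimate
for the importance sampling variance. Our lower bound embeds the hidden-sign
argument of \citet{nemirovski1983} and \citet{braun2017} in an MDP.

\section{Background}
\subsection{Markov Decision Process}
Let $\fS$ and $\fA$ be finite sets of states and actions, with $|\fA|\ge2$. Fix a
reward $r:\fS\times\fA\to[0,1]$, an initial distribution $p_0$, and a horizon
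$T$. A \emph{transition model} $p$ assigns a next-state distribution
$p(\cdot|h_t,a)$ to every history $h_t=(s_0,a_0,\dots,s_t)$ and action $a$. It is
\emph{stationary} if this distribution depends only on $(s_t,a)$. A trajectory
$h=h_T$ has return $g(h)\doteq\sum_{t<T}r(s_t,a_t)$.

As in \citet{chen2026}, behavior policies are linear-softmax:
\[
\pi_\theta(a|s)\propto\exp\ip{\theta^{(a)}}{\phi(s)},\qquad
\theta=(\theta^{(a)})_{a\in\fA}\in\R^k,\qquad k\doteq d|\fA| .
\]
The features $\phi(s)\in\R^d$ have Euclidean norm at most $B$. The feasible set
$\Theta\subset\R^k$ is nonempty, closed and convex, with diameter at most $D>0$.

\subsection{Variance of Importance Sampling}
Under $p$ and $\pi_\theta$, a trajectory has probability $m_p(h)w_\theta(h)$,
where
\[
m_p(h)\doteq p_0(s_0)\prod_{t<T}p(s_{t+1}|h_t,a_t),\qquad
w_\theta(h)\doteq\prod_{t<T}\pi_\theta(a_t|s_t).
\]
Define $w_e$ in the same way for the target policy $\pi_e$. The importance
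sampling estimator is $X\doteq g(H)w_e(H)/w_\theta(H)$. Its mean $v_p\in[0,T]$ is
the value of $\pi_e$ under $p$, whatever $\theta$ is. Its variance is
\begin{equation}\label{eq:V}
V(\theta,p)\doteq\sum_h m_p(h)\frac{g(h)^2w_e(h)^2}{w_\theta(h)}-v_p^2 .
\end{equation}

\subsection{Robust Behavior Policy Search}
For a nonempty set $\fP$ of transition models, let
\[
\Phi(\theta)\doteq\sup_{p\in\fP}V(\theta,p),\qquad
\Phi^*\doteq\min_{\theta\in\Theta}\Phi(\theta),\qquad
\sigma^*\doteq\sqrt{\Phi^*}.
\]
The function $\Phi$ is finite and convex on $\R^k$ (Lemma~\ref{lem:growth}), so a
minimizer $\theta^*\in\Theta$ exists.

\begin{definition}[Inner oracle]
Given $\theta\in\Theta$, a \emph{$(\tau,\epsilon)$-oracle} returns a model
$p\in\fP$ with $\Phi(\theta)\le(1+\tau)V(\theta,p)+\epsilon$, together with
$V(\theta,p)$ and $\nabla_\theta V(\theta,p)$. It is \emph{exact} if
$\tau=\epsilon=0$.
\end{definition}

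The setting of \eqref{eq:old} is a stationary family
$\fP=\{p_\omega:\omega\in\Omega\}$ with $\tau=0$ and exact gradients. Asking for
the value as well is harmless. For a given stationary $p$, value and gradient
together cost $O(T|\fS|^2|\fA|+|\fS|k)$ operations (Appendix~\ref{app:inner}).
All our operation counts refer to real arithmetic with square roots and
exponentials.

\section{Solving the Inner Loop}
This section asks when an inner oracle can be implemented efficiently. We
consider rectangular uncertainty, in which each state $s$ has a nonempty compact
convex set $\fU_s\subseteq\Delta(\fS)^{\fA}$ of admissible kernels $q(s'|a)$. The
\emph{dynamic} set $\Pdyn$ consists of all models with
$p(\cdot|h_t,\cdot)\in\fU_{s_t}$ for every history. Its stationary members form
$\Pstat$.

\subsection{Stationary Transitions}
For stationary adversaries, the task of producing a good behavior policy is
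already hard.

\begin{theorem}[Hardness for stationary transitions]\label{thm:hard}
Let $\fP=\Pstat$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm
always returns $\theta\in\Theta$ with
$\Phi(\theta)\le(1+10^{-8})\Phi^*+10^{-8}$. This holds even if $T=7$, $|\fA|=2$,
$d=B=1$, $\Theta=[-1,1]^2$, and each $\fU_s$ is given by interval constraints.
\end{theorem}

Appendix~\ref{app:hard} gives a reduction from Max-Cut. In its instances
$p_\omega$ is affine in $\omega$, $\Omega$ is a cube, and $C\le5$, so they
satisfy the assumptions of \eqref{eq:old}. The difficulty comes from forcing the
adversary to act identically on different histories that end in the same state.

\subsection{Dynamic Transitions}
Lifting that constraint gives a stronger notion of robustness, and it also makes
the problem tractable. Fix $\theta$ and write
$\rho_{sa}\doteq\pi_e(a|s)/\pi_\theta(a|s)$. Define
\[
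W_t\doteq\prod_{l=t}^{T-1}\rho_{S_lA_l},\qquad
X_t\doteq W_t\sum_{l=t}^{T-1}r(S_l,A_l),\qquad
Z_t\doteq(X_t,W_t,1)^\top .
\]
Then $X_0=X$, and $Z_t$ follows a linear recursion in three dimensions:
\begin{equation}\label{eq:Z}
Z_t=L_{S_tA_t}Z_{t+1},\qquad Z_T=(0,1,1)^\top,\qquad
L_{sa}\doteq\begin{pmatrix}\rho_{sa}&\rho_{sa}r(s,a)&0\\0&\rho_{sa}&0\\0&0&1\end{pmatrix}.
\end{equation}
For the variance, the adversary's behavior from time $t$ onward therefore matters
only through the $3\times3$ matrix $\E[Z_tZ_t^\top]$. The next lemma shows that a
small number of these matrices suffices, however badly they are scaled. For a
nonempty compact set $\fC$ of positive semidefinite matrices, define the seminorm
$N_\fC(u)\doteq\max_{Q\in\fC}\sqrt{u^\top Qu}$. A \emph{query} to $\fC$ at $u$
returns a maximizing $Q$.

\begin{lemma}[Compression]\label{lem:compress}
Let $\fC$ be a nonempty compact set of positive semidefinite $3\times3$ matrices
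and let $J\ge8$ be an integer. With at most $24J^2+5$ queries and $O(J^2)$ other
operations, one can find a set $\fK=\Compress_J(\fC)$ of query answers such that
$N_\fK(u)\ge(1-8/J)N_\fC(u)$ for all $u\in\R^3$.
\end{lemma}

We prove this in Appendix~\ref{app:compress}. Algorithm~\ref{alg:inner} applies
it backward in time to the sets
\begin{equation}\label{eq:backup}
\fC_t(s)\doteq\Big\{\sum_{a,s'}\pi_\theta(a|s)\,q(s'|a)\,L_{sa}Q_{as'}L_{sa}^\top
\;:\;q\in\fU_s,\ Q_{as'}\in\fK_{t+1}(s')\Big\},
\end{equation}
which are queried but never listed.

\begin{algorithm}[ht]
\caption{Compressed Moment Recursion}\label{alg:inner}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a parameter $\theta$, sets $\fU_s$, an accuracy $\tau\in(0,1]$
\STATE $J=\lceil32(T+1)/\tau\rceil$;\quad $\fK_T(s)=\{Z_TZ_T^\top\}$ for all $s$
\FOR{$t=T-1,\dots,0$ and $s\in\fS$}
\STATE $\fK_t(s)=\Compress_J(\fC_t(s))$, recording the choices $q$ and $Q_{as'}$ behind each matrix
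\ENDFOR
\STATE $\fK=\Compress_J\big(\{\sum_sp_0(s)Q_s:Q_s\in\fK_0(s)\}\big)$, recording the choices $Q_s$
\STATE Maximize $Q_{11}-Q_{13}^2$ over convex combinations $Q$ of two matrices in $\fK$
\STATE \textbf{Return:} the corresponding mixture of the two recorded transition models
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Global solution of the inner loop]\label{thm:inner}
For $\fP=\Pdyn$ and $\tau\in(0,1]$, Algorithm~\ref{alg:inner} implements a
$(\tau,0)$-oracle. It uses $O(|\fS|T^3/\tau^2)$ linear maximizations over the
sets $\fU_s$ and $O(|\fS|^2|\fA|T^5/\tau^4+|\fS|k)$ other operations.
\end{theorem}

The proof appears in Appendix~\ref{app:inner}. The error is relative to the
variance itself, even when the variance is much smaller than the squared mean.
The cost does not depend on the importance ratios or on the smallest transition
probability.

\section{Solving the Outer Loop}
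We now return to an arbitrary set $\fP$, which may be non-rectangular and
nonconvex, and stationary or not.

\subsection{Scale-Free Double Loop}
Gradients of the variance can be exponentially large far from the optimum, which
forces a fixed step size to be exponentially small. Both update rules in
Algorithm~\ref{alg:outer} avoid this by using only the direction of the gradient.
The second rule relies on the following fact \citep[Lemma~2.3]{bubeck2015}. Given
an ellipsoid $\fE\subset\R^k$ with center $x$ and a vector $c\ne0$, one can
compute in $O(k^2)$ operations an ellipsoid $\mathrm{Cut}(\fE,c)$ that contains
$\{y\in\fE:\ip{c}{y-x}\le0\}$ and has volume at most
$e^{-1/(2k)}\mathrm{vol}(\fE)$.

\begin{algorithm}[ht]
\caption{Scale-Free Double Loop}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_0\in\Theta$, an iteration count $n$, an inner oracle, one of the two rules below
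\STATE For the ellipsoid rule: $x_0=\theta_0$,\ \ $\fE_0=\{y:\norm{y-x_0}\le2D\}$,\ \ $\varrho=3De^{-n/(2k^2)}$
\FOR{$i=0,\dots,n-1$}
\STATE Call the oracle at $\theta_i$ to get $p_i$, $V_i=V(\theta_i,p_i)$ and $G_i=\nabla_\theta V(\theta_i,p_i)$
\STATE If $G_i=0$, leave the loop
\STATE \emph{Gradient rule:} $\theta_{i+1}=\Proj_\Theta\big[\theta_i-\frac{D}{\sqrt n}\,G_i/\norm{G_i}\big]$
\STATE \emph{Ellipsoid rule:} let $c_i=x_i-\theta_i$ if $\norm{x_i-\theta_i}>\varrho$, and $c_i=G_i$ otherwise;
let $\fE_{i+1}=\mathrm{Cut}(\fE_i,c_i)$, with center $x_{i+1}$, and $\theta_{i+1}=\Proj_\Theta[x_{i+1}]$
\ENDFOR
\STATE \textbf{Return:} the iterate $\hat\theta=\theta_i$ with the smallest $V_i$
\end{algorithmic}
\end{algorithm}

\subsection{Global Convergence Analysis}
The analysis starts from a bound on the gradient in terms of the variance at the
same point. It takes the place of a global Lipschitz constant.

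\begin{lemma}[Growth of the variance]\label{lem:growth}
For every transition model $p$, the function $V=V(\cdot,p)$ is convex on $\R^k$
and satisfies $\norm{\nabla V}\le\sqrt2BT\,(V+\sqrt{TV})$. Consequently, for all
$\theta,\theta'\in\R^k$,
\begin{equation}\label{eq:growth}
\sqrt{V(\theta',p)}+\sqrt T\le\big(\sqrt{V(\theta,p)}+\sqrt T\big)\,
e^{BT\norm{\theta'-\theta}/\sqrt2}.
\end{equation}
\end{lemma}

See Appendix~\ref{app:growth} for the proof. The offset $\sqrt T$ comes from the
martingale structure of the score function, and Theorem~\ref{thm:lower} will show
that its order is right. The next lemma turns \eqref{eq:growth} into a criterion
for near-optimality that holds for any $p\in\fP$, worst-case or not.

\begin{lemma}\label{lem:plane}
Let $\theta\in\Theta$, $p\in\fP$, $G=\nabla_\theta V(\theta,p)$ and $\delta\ge0$.
If $\ip{G}{\theta-\theta^*}\le\delta\norm G$, then
\[
\sqrt{V(\theta,p)}\le\sigma^*+(\sigma^*+\sqrt T)\big(e^{BT\delta/\sqrt2}-1\big).
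\]
\end{lemma}

Appendix~\ref{app:plane} has the short proof. Each update rule produces an
iterate that meets this criterion with a small $\delta$, which yields our main
result.

\begin{theorem}[Global convergence without an exponential factor]\label{thm:main}
Run Algorithm~\ref{alg:outer} with a $(\tau,\epsilon)$-oracle. Let
$\delta_n\doteq D/\sqrt n$ for the gradient rule with $n\ge1$, and
$\delta_n\doteq6De^{-n/(2k^2)}$ for the ellipsoid rule with $n\ge3k^2$. Then
\begin{equation}\label{eq:main}
\Phi(\hat\theta)\le(1+\tau)\Big[\sigma^*+(\sigma^*+\sqrt T)
\big(e^{BT\delta_n/\sqrt2}-1\big)\Big]^2+\epsilon .
\end{equation}
In particular, if $BT\delta_n\le1$, then
\begin{equation}\label{eq:simple}
\Phi(\hat\theta)\le(1+\tau)\big[\Phi^*+7(\Phi^*+T)BT\delta_n\big]+\epsilon .
\end{equation}
\end{theorem}

We prove the theorem in Appendix~\ref{app:main}, where we also check that for
$\tau=0$ the gradient rule satisfies \eqref{eq:old} for every $n$.
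Table~\ref{tab:rates} compares the resulting iteration counts. If the target
policy is itself feasible, then $\Phi^*\le T^2/4$, and for $\tau=0$ and
$n\ge B^2D^2T^2$ the gradient rule gives
\[
\Phi(\hat\theta)-\Phi^*\le\frac{9BDT^3}{\sqrt n}+\epsilon .
\]
Up to the constant, this is \eqref{eq:old} with $C^{2T}$ deleted. For a poor
policy class $\Phi^*$ can be exponential in $T$, but the number of iterations
needed to approach it in relative terms is still polynomial. If $\Phi^*=0$, then
\eqref{eq:main} gives the faster rate $O(B^2D^2T^3/n)$.

We have used a single tolerance $\epsilon$. If a sequence of $n$ tolerances with
average $\epsilon$ is prescribed, as in \citet{chen2026}, at least half of them
are at most $2\epsilon$, and the theorem applies to a run that uses only those.

\begin{table}[ht]
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Method & Iterations (order)\\
\midrule
\citet{chen2026} & $B^2D^2C^{4T}T^6/(\eta^2(\Phi^*+T)^2)$\\
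Gradient rule & $B^2D^2T^2/\eta^2$\\
Ellipsoid rule & $k^2\log(2+BDT/\eta)$\\
\bottomrule
\end{tabular}
\caption{Iterations that guarantee
$\Phi(\hat\theta)-\Phi^*\le\eta(\Phi^*+T)+\epsilon$ with a
$(0,\epsilon)$-oracle, for $\eta\in(0,1]$.}
\label{tab:rates}
\end{table}

Combining the two loops removes the oracle.

\begin{corollary}[Approximation scheme for the min--max problem]\label{cor:end}
Let $\fP=\Pdyn$ and $\tau,\eta\in(0,1]$. The ellipsoid rule, with
Algorithm~\ref{alg:inner} at accuracy $\tau/3$ as its inner loop, returns
$\hat\theta$ with
\[
\Phi(\hat\theta)\le(1+\tau)\Phi^*+\eta
\]
after $O\big(k^2\log(2+BDT/(\tau\eta))\big)$ iterations. The total number of
operations, projections onto $\Theta$ and linear maximizations over the sets
$\fU_s$ is polynomial in $|\fS|,|\fA|,d,T,1/\tau$ and $\log(2+BD/\eta)$.
\end{corollary}

This is derived at the end of Appendix~\ref{app:main}. By
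Theorem~\ref{thm:hard}, achieving the same guarantee for $\Pstat$ is NP-hard.

\subsection{Optimality of the Rate}
With an exact oracle and $n\ge B^2D^2T^2$, inequality \eqref{eq:main} for the
gradient rule gives
\begin{equation}\label{eq:sd}
\sqrt{\Phi(\hat\theta)}-\sigma^*\le1.03\,(\sigma^*+\sqrt T)\frac{BDT}{\sqrt n},
\end{equation}
since $e^{x/\sqrt2}-1\le1.03x$ on $[0,1]$. Among bounds that do not depend on the
dimension, only the constant can be improved.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $T\ge2$, $B,D>0$, $\sigma\ge0$, and let $n\ge B^2D^2T^2$ be an integer.
Consider any randomized algorithm that knows all problem data except $\fP$, calls
the inner oracle $n$ times, and outputs $\hat\theta\in\Theta$. There is an
instance with $d=16n$, a compact convex set $\fP$ of stationary models, an exact
oracle, and $\sigma^*\le\sigma$, on which with probability at least $1/2$
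\[
\sqrt{\Phi(\hat\theta)}-\sigma^*\ge\frac1{100}\,(\sigma+\sqrt T)\frac{BDT}{\sqrt n}.
\]
\end{theorem}

The construction is in Appendix~\ref{app:lower}. The algorithm may inspect each
returned model in full, so the bound is not limited to first-order methods.

\section{Conclusion}
The exponential horizon factor in robust behavior policy search is avoidable.
Updates that use only the gradient direction attain the optimal dimension-free
rate, or converge geometrically at a rate set by the dimension. The inner oracle
can be implemented in polynomial time for dynamic rectangular uncertainty, while
the stationary problem is NP-hard to approximate. Like \eqref{eq:old}, our
results concern linear-softmax policies and exact gradients. We do not treat
neural policies or sampled gradients, and we report no experiments.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
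\begin{proof}
Take a graph with positive rational edge weights and no loops or isolated
vertices. Let $\mu\in[1/2,1]$ be the largest fraction of the total weight that
crosses a cut. It is NP-hard to approximate $\mu$ within any constant factor
larger than $16/17$ \citep{hastad2001}.

\paragraph{The instance.}
Let $\fA=\{1,2\}$ and let $\pi_e$ be uniform. The initial state $s_0$ has feature
$1$ and all other states have feature $0$, so the importance ratio is $1$ outside
$s_0$. At $s_0$, action~2 pays $1$ and leads to an absorbing state with zero
reward. Action~1 pays $0$ and leads to a vertex drawn in proportion to its
weighted degree.

A vertex $i$ pays $0$ and leads to a state $(i,b,1)$ with $b\in\{0,1\}$. For each
action at $i$, the adversary may choose any distribution of $b$, and this is the
only uncertainty. Let $\omega_i\in[0,1]$ be the probability of $b=1$, averaged
over the two actions. Regardless of the actions, the process then passes through
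$(i,b,1)$, $(i,b,2)$, $(i,b,3)$, which pay $1-b$, $b$, $b$. It next moves to a
neighbor of $i$ drawn in proportion to the edge weight.

\paragraph{The objective.}
After action~1 at $s_0$, the seven states that pay rewards are
\[
s_0,\quad i,\quad(i,b,1),\quad(i,b,2),\quad(i,b,3),\quad j,\quad(j,b',1),
\]
and the return is $2+b-b'$. The pair $(i,j)$ is an edge drawn by weight and
oriented uniformly. Hence the return has mean $2$ and second moment
$4+\Pr(b\ne b')$. Since $i\ne j$, the probability $\Pr(b\ne b')$ is the expected
cut fraction when vertices are labeled independently with probabilities
$\omega_i$. Its maximum over $\omega$ is $\mu$.

Put $x=\pi_\theta(1|s_0)$, $y=\sqrt{4+\mu}$ and
$\hat y=x/(1-x)=e^{\theta^{(1)}-\theta^{(2)}}$. Every model has $v_p=3/2$, so
\[
\Phi(\theta)=\frac14\Big(\frac{y^2}{x}+\frac1{1-x}-9\Big)
=\frac{(y+1)^2-9}{4}+\frac{(y-\hat y)^2}{4\hat y}.
\]
As $\theta$ ranges over $\Theta$, $\hat y$ ranges over $[e^{-2},e^2]$, which
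contains $y$. Thus $\Phi^*=((y+1)^2-9)/4<1$.

\paragraph{Recovering the cut value.}
A parameter as in the theorem has $\Phi(\theta)-\Phi^*\le2\cdot10^{-8}$, so
$(y-\hat y)^2\le8e^2\cdot10^{-8}$. Since $y+\hat y<10$, we get
$|(\hat y^2-4)-\mu|<0.008$. From $\theta$ we can therefore compute a rational
$\hat\mu$ with $|\hat\mu-\mu|\le0.01$. Then $\hat\mu-0.01\in[0.96\mu,\mu]$, and
$0.96>16/17$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compress}}\label{app:compress}
\begin{proof}
Write $N=N_\fC$, and let $Q(u)$ be the answer to a query at $u$. The set $\fK$
will consist of all answers received.

\paragraph{An adapted basis.}
Start with the standard basis $u_1,u_2,u_3$. For $i=1,2,3$ in turn, query
$Q_i=Q(u_i)$ and set $\nu_i=N(u_i)$. If $\nu_i>0$, replace each $u_j$ with $j>i$
by $u_j-\nu_i^{-2}(u_j^\top Q_iu_i)u_i$. If $\nu_i=0$, then $Q_iu_i=0$ and
nothing is changed. After step $i$ we have $u_j^\top Q_iu_i=0$ for all $j>i$.
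Later steps preserve this, because they only combine vectors of index larger than
$i$. The final vectors still form a basis.

Let $u=\sum_jc_ju_j$ and $b_j=|c_j|\nu_j$. The orthogonality above gives
\[
c_i\nu_i^2=u^\top Q_iu_i-\sum_{j<i}c_j\,u_j^\top Q_iu_i .
\]
By Cauchy--Schwarz for the form $Q_i$, we have $|x^\top Q_iu_i|\le N(x)\nu_i$ for
every $x$. Hence $b_i\le N(u)+\sum_{j<i}b_j$ when $\nu_i>0$, and the same holds
trivially when $\nu_i=0$. It follows that
\begin{equation}\label{eq:basis}
\max_jb_j\le4N(u).
\end{equation}

\paragraph{The grid.}
Let $I=\{j:\nu_j>0\}$. Query every vector $w=\sum_{j\in I}m_ju_j/\nu_j$ with
$m\in\mathbb Z^I$ and $\max_j|m_j|=J$. There are at most
$(2J+1)^3-(2J-1)^3=24J^2+2$ of them.

If $N(u)=0$, there is nothing to prove. Otherwise $\max_jb_j>0$, because
$N(u)\le\sum_jb_j$. By homogeneity we may assume $\max_jb_j=J$, and then
$N(u)\ge J/4$ by \eqref{eq:basis}. For $j\in I$, let $m_j$ be an integer nearest
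to $c_j\nu_j$. The corresponding $w$ was queried. One coordinate is exact, at
most two are off by at most $1/2$, and directions outside $I$ have seminorm zero.
So $N(u-w)\le1$. The triangle inequality, first for the seminorm of $Q(w)$ and
then for $N$, gives
\[
\sqrt{u^\top Q(w)u}\ge N(w)-N(u-w)\ge N(u)-2\ge(1-8/J)N(u).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:inner}}\label{app:inner}
\begin{proof}
Let $\beta=(1-8/J)^2$. By a \emph{continuation at $(t,s)$} we mean an admissible
history-dependent choice of kernels for the process started in state $s$ at time
$t$. For $t<T$, it consists of a kernel $q\in\fU_s$ and, for each pair $(a,s')$,
an arbitrary continuation at $(t+1,s')$. If the latter have moment matrices
$M_{as'}=\E[Z_{t+1}Z_{t+1}^\top]$, then \eqref{eq:Z} gives
\begin{equation}\label{eq:moment}
\E[Z_tZ_t^\top]=\sum_{a,s'}\pi_\theta(a|s)q(s'|a)L_{sa}M_{as'}L_{sa}^\top .
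\end{equation}

\paragraph{Backward induction.}
We claim two properties.
\begin{enumerate}
\item[(i)] Every matrix in $\fK_t(s)$ is the moment matrix of the continuation
described by its recorded choices.
\item[(ii)] Every continuation at $(t,s)$ satisfies
$N_{\fK_t(s)}(u)^2\ge\beta^{T-t}\,\E[(u^\top Z_t)^2]$ for all $u$.
\end{enumerate}
Both hold at $t=T$. Assume them at $t+1$. Comparing \eqref{eq:backup} with
\eqref{eq:moment} proves (i). For (ii), take a continuation with first kernel
$q$. The matrices $Q_{as'}$ in \eqref{eq:backup} can be chosen separately, so
\begin{align*}
N_{\fC_t(s)}(u)^2
&\ge\sum_{a,s'}\pi_\theta(a|s)q(s'|a)\,N_{\fK_{t+1}(s')}(L_{sa}^\top u)^2\\
&\ge\beta^{T-t-1}\sum_{a,s'}\pi_\theta(a|s)q(s'|a)\,u^\top L_{sa}M_{as'}L_{sa}^\top u
=\beta^{T-t-1}\,\E[(u^\top Z_t)^2].
\end{align*}
By Lemma~\ref{lem:compress}, compression loses at most one more factor $\beta$.
This proves (ii).

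The same argument applies to the average over $p_0$. Every $Q\in\fK$ thus comes
from a model in $\Pdyn$, with $Q_{11}=\E[X^2]$, $Q_{13}=\E[X]$ and $Q_{33}=1$.
Taking $u=(1,0,-c)^\top$, we obtain for every $c\in\R$
\begin{equation}\label{eq:center}
\max_{Q\in\fK}\big(Q_{11}-2cQ_{13}+c^2\big)
\ge\beta^{T+1}\sup_{p\in\Pdyn}\E_p[(X-c)^2]\ge\frac{\Phi(\theta)}{1+\tau}.
\end{equation}
The last step uses $\E_p[(X-c)^2]\ge V(\theta,p)$ and
$\beta^{T+1}\ge1-16(T+1)/J\ge1-\tau/2\ge1/(1+\tau)$.

\paragraph{The final mixture.}
Consider $f(x,y)=y-x^2$ on the convex hull of the planar points
$(Q_{13},Q_{11})$, $Q\in\fK$. Since $f$ is strictly increasing in $y$, its
maximum lies on a segment between two of these points. The algorithm therefore
finds a maximizer $(v,M)$ over the whole hull. First-order optimality gives
$Q_{11}-M-2v(Q_{13}-v)\le0$ for all $Q\in\fK$, that is,
\[
Q_{11}-2vQ_{13}+v^2\le M-v^2 .
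\]
Applying \eqref{eq:center} with $c=v$ yields $\Phi(\theta)\le(1+\tau)(M-v^2)$.

We next check that the mixture is admissible, by the standard construction also
used in \citet{piribauer2024}. Let $p^1,p^2$ be the two models and
$\lambda_1,\lambda_2$ their weights. Extend $m_p$ to histories $h_t$ by
truncating its product, and set
\[
p(\cdot|h_t,\cdot)=\frac{\sum_j\lambda_jm_{p^j}(h_t)\,p^j(\cdot|h_t,\cdot)}
{\sum_j\lambda_jm_{p^j}(h_t)},
\]
using $p^1$ where the denominator vanishes. Since $\fU_{s_t}$ is convex,
$p\in\Pdyn$. Induction on $t$ shows $m_p=\lambda_1m_{p^1}+\lambda_2m_{p^2}$.
Hence $V(\theta,p)=M-v^2$.

\paragraph{Cost.}
To answer a query to $\fC_t(s)$ at $u$, choose for each $(a,s')$ the best matrix
of $\fK_{t+1}(s')$ in direction $L_{sa}^\top u$. Then maximize the resulting
linear function of $q$ over $\fU_s$. This takes $O(|\fS||\fA|J^2)$ operations and
one linear maximization. Queries for the average over $p_0$ are answered in the
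same way, without the maximization. There are $O(T|\fS|J^2)$ queries in total.
The last step solves $O(J^4)$ quadratic problems in one variable. Since
$J=O(T/\tau)$, this gives the stated counts.

For the gradient, freeze the recorded kernels, the pointers to successor
matrices, and the weights $\lambda_j$. They specify $p$ without reference to the
policy. For any $\theta'$, recursion \eqref{eq:moment} then evaluates
$V(\theta',p)$ by a straight-line program of length
$O(T|\fS|^2|\fA|J^2+|\fS|k)$. Reverse-mode differentiation returns the gradient
at a constant multiple of that cost.
\end{proof}

For a single stationary model, the same program stores one matrix for each
$(t,s)$. Value and gradient then cost $O(T|\fS|^2|\fA|+|\fS|k)$ operations.

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}
\begin{proof}
The function $-\log w_\theta(h)$ is a sum of log-sum-exp and linear functions of
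$\theta$. So it is convex, and so is its exponential $1/w_\theta(h)$. By
\eqref{eq:V}, $V$ is convex and
\[
\nabla V=-\E[X^2\Psi],\qquad\Psi\doteq\sum_{t<T}\psi_t,\qquad
\psi_t\doteq\nabla_\theta\log\pi_\theta(A_t|S_t),
\]
with the expectation taken under $p$ and $\pi_\theta$. For stationary $p$, these
two facts are in \citet{hanna2017,hanna2024}.

Fix a unit vector $u\in\R^k$ and put $y_a=\ip{u^{(a)}}{\phi(S_t)}$. Then
\[
\ip{u}{\psi_t}=y_{A_t}-\sum_a\pi_\theta(a|S_t)y_a,\qquad
|y_a-y_{a'}|\le B\|u^{(a)}-u^{(a')}\|\le\sqrt2B .
\]
Given the history up to $S_t$, the variable $\ip u{\psi_t}$ has mean zero and
lies in an interval of length $\sqrt2B$. Its absolute value is thus at most
$\sqrt2B$, and its conditional variance is at most $B^2/2$. Martingale
differences are orthogonal, so
\[
\E\ip u\Psi=0,\qquad|\ip u\Psi|\le\sqrt2BT,\qquad\E\big[\ip u\Psi^2\big]\le B^2T/2 .
\]
Now write $X^2=(X-v_p)^2+2v_p(X-v_p)+v_p^2$. The constant term contributes
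nothing to the gradient. We bound the first term pointwise and the second by
Cauchy--Schwarz. Using $v_p\le T$,
\[
|\ip u{\nabla V}|\le\sqrt2BT\,V+2v_p\sqrt V\cdot B\sqrt{T/2}
\le\sqrt2BT\,(V+\sqrt{TV}).
\]

For $\nu>0$, the function $f=\sqrt{V+\nu}$ is smooth, and
\[
\norm{\nabla f}=\frac{\norm{\nabla V}}{2f}\le\frac{BT}{\sqrt2}\,(f+\sqrt T).
\]
So $\log(f+\sqrt T)$ is $(BT/\sqrt2)$-Lipschitz on $\R^k$. Letting
$\nu\downarrow0$ proves \eqref{eq:growth}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:plane}}\label{app:plane}
\begin{proof}
Let $y=\theta^*+\delta G/\norm G$, or $y=\theta^*$ if $G=0$. The hypothesis gives
$\ip G{y-\theta}\ge0$, so $V(\theta,p)\le V(y,p)$ by convexity. The point $y$ may
lie outside $\Theta$, but \eqref{eq:growth} holds on all of $\R^k$. Since
$\norm{y-\theta^*}\le\delta$ and $V(\theta^*,p)\le\Phi^*$,
\[
\sqrt{V(y,p)}+\sqrt T\le(\sigma^*+\sqrt T)\,e^{BT\delta/\sqrt2}.\qedhere
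\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:end}}\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that some iteration $i$ satisfies
\begin{equation}\label{eq:good}
\ip{G_i}{\theta_i-\theta^*}\le\delta_n\norm{G_i}.
\end{equation}
This is immediate if some $G_i$ vanishes, so assume that none does.

\paragraph{Gradient rule.}
Let $\alpha=D/\sqrt n$ and $a_i=\ip{G_i}{\theta_i-\theta^*}/\norm{G_i}$.
Projection onto $\Theta$ does not increase the distance to $\theta^*$, so
\[
\norm{\theta_{i+1}-\theta^*}^2\le\norm{\theta_i-\theta^*}^2-2\alpha a_i+\alpha^2 .
\]
Summing over $i<n$ gives $\min_ia_i\le(D^2+n\alpha^2)/(2n\alpha)=D/\sqrt n$.

\paragraph{Ellipsoid rule.}
Let $\mathcal B$ be the ball of radius $\varrho$ around $\theta^*$. Since
$n\ge3k^2$, we have $\varrho\le D$ and so $\mathcal B\subseteq\fE_0$. The volume
of $\fE_n$ is at most that of a ball of radius $2De^{-n/(2k^2)}<\varrho$. Hence
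$\mathcal B\not\subseteq\fE_n$, and there are $i<n$ and $y\in\mathcal B$ with
$\ip{c_i}{y-x_i}>0$.

Suppose $\norm{x_i-\theta_i}>\varrho$, so that $c_i=x_i-\theta_i$. Because
$\theta_i$ is the projection of $x_i$, we have
$\ip{c_i}{\theta^*-\theta_i}\le0$. Then
\[
\ip{c_i}{y-x_i}=\ip{c_i}{y-\theta^*}+\ip{c_i}{\theta^*-\theta_i}-\norm{c_i}^2
\le\varrho\norm{c_i}-\norm{c_i}^2<0,
\]
a contradiction. Therefore $\norm{x_i-\theta_i}\le\varrho$ and $c_i=G_i$, and
\[
\ip{G_i}{\theta_i-\theta^*}
=\ip{G_i}{\theta_i-x_i}+\ip{G_i}{x_i-y}+\ip{G_i}{y-\theta^*}
\le2\varrho\norm{G_i}=\delta_n\norm{G_i}.
\]

\paragraph{The error bounds.}
The returned iterate has the smallest recorded value, so the oracle guarantee
gives $\Phi(\hat\theta)\le(1+\tau)V_i+\epsilon$ for the index $i$ in
\eqref{eq:good}. Lemma~\ref{lem:plane} now yields \eqref{eq:main}.

Let $x=BT\delta_n\le1$ and $\Gamma=(\sigma^*+\sqrt T)(e^{x/\sqrt2}-1)$. Then
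\begin{align*}
(\sigma^*+\Gamma)^2-\Phi^*
&\le(\sigma^*+\sqrt T+\Gamma)^2-(\sigma^*+\sqrt T)^2\\
&=(\sigma^*+\sqrt T)^2\big(e^{\sqrt2x}-1\big)
\le2(\Phi^*+T)\big(e^{\sqrt2}-1\big)x .
\end{align*}
Since $2(e^{\sqrt2}-1)<7$, this proves \eqref{eq:simple}.
\end{proof}

To recover \eqref{eq:old}, suppose that all ratios are at most $C$ on $\Theta$.
Then $\norm{G_i}\le\sqrt2BT\,\E[X^2]\le\sqrt2BC^{2T}T^3$. Convexity and
\eqref{eq:good} give $V_i\le\Phi^*+\delta_n\norm{G_i}$, and \eqref{eq:old}
follows for the gradient rule with $\tau=0$.

\begin{proof}[Proof of Corollary~\ref{cor:end}]
Take the smallest $n\ge3k^2$ with $7BT\delta_n\le\min\{\tau/3,\eta/(2T)\}$. It
has the stated order. By Theorem~\ref{thm:inner} and \eqref{eq:simple},
\[
\Phi(\hat\theta)\le(1+\tau/3)\big[(1+\tau/3)\Phi^*+\eta/2\big]\le(1+\tau)\Phi^*+\eta .
\]
Each iteration uses one run of Algorithm~\ref{alg:inner}, one projection, and
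$O(k^2)$ further operations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Set
\[
d=16n,\qquad\gamma=\frac{BDT}{\sqrt n}\le1,\qquad
\zeta=\frac{BD}{2\sqrt d}=\frac{\gamma}{8T}\le\frac1{16},\qquad b=\tanh(\zeta/2).
\]
From $y-y^3/3\le\tanh y\le y$ for $y\ge0$, we get $0.49\zeta\le b\le1/32$. Hence
$\log(1+b)\ge b/(1+b)\ge0.47\zeta$.

\paragraph{The instances.}
The actions are $0,1,\dots,m$ and every reward equals $\lambda\in(0,1]$, with $m$
and $\lambda$ chosen below. The initial state $s_0$ has feature $0$ and a uniform
target policy, so its importance ratio is $1$. The other states are the pairs
$(j,z)\in\{1,\dots,d\}\times\{\pm1\}$. Each of them transitions to itself and has
feature $zBe_j$. They share one target distribution $\pi_e$.

Let $\Theta$ consist of the parameters with $\theta^{(a)}=0$ for $a\ge1$ and
$\norm\vartheta\le D/2$, where $\vartheta\doteq\theta^{(0)}$. At $(j,z)$ the
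behavior policy depends only on $x=zB\vartheta_j$. We denote it by $\pi^x$, so
that $\pi^x(0)=1/(1+me^{-x})$.

For $\xi\in\{\pm1\}^d$, let $\fP_\xi$ consist of the models that move from $s_0$
to $(j,\xi_j)$ with probability $\omega_j$ under every action, where $\omega$
ranges over the simplex. Conditional on the state $(j,z)$ that is entered, $X$
has mean $\lambda T$ and variance $F(zB\vartheta_j)$, where
\[
F(x)=\lambda^2T^2\big(\chi(x)^{T-1}-1\big),\qquad
\chi(x)=\sum_a\frac{\pi_e(a)^2}{\pi^x(a)} .
\]
The function $F$ is convex by Lemma~\ref{lem:growth}. The conditional mean does
not depend on the state, so $V$ is linear in $\omega$ and
\[
\Phi(\theta)=\max_jF(\xi_jB\vartheta_j).
\]
The feasible choice $\vartheta=D\xi/(2\sqrt d)$ shows that $\Phi^*\le F(\zeta)$.

\paragraph{The gap.}
We choose $m$, $\lambda$ and $\pi_e$ so that
\begin{equation}\label{eq:gap}
F(\zeta)\le\sigma^2\qquad\text{and}\qquad
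\sqrt{F(0)}-\sqrt{F(\zeta)}\ge(\sigma+\sqrt T)\gamma/100 .
\end{equation}
If $\sigma\le3\sqrt T$, take $m=\lambda=1$ and $\pi_e=\pi^\zeta$, so that
$\pi_e(0)=(1+b)/2$. Then $F(\zeta)=0$ and $\chi(0)=1+b^2$. By Bernoulli's
inequality and $T-1\ge T/2$,
\[
\sqrt{F(0)}\ge T\sqrt{T-1}\,b\ge\frac{0.49}{8\sqrt2}\sqrt T\gamma
\ge\frac{\sqrt T\gamma}{25}\ge\frac{(\sigma+\sqrt T)\gamma}{100}.
\]
If $\sigma>3\sqrt T$, take $\pi_e(0)=1$, so that $\chi(x)=1+me^{-x}$. Choose $m$
large enough, and then $\lambda\le1$, so that $F(\zeta)=\sigma^2$. Since
$\chi(0)\ge\chi(\zeta)>1$ and $m\ge1$,
\[
\frac{F(0)}{F(\zeta)}\ge\Big(\frac{1+m}{1+me^{-\zeta}}\Big)^{T-1}
\ge\Big(\frac2{1+e^{-\zeta}}\Big)^{T-1}=(1+b)^{T-1}.
\]
Therefore
\[
\sqrt{F(0)}-\sigma\ge\sigma\,\frac T4\log(1+b)\ge\frac{0.47}{32}\,\sigma\gamma
\ge\frac{\sigma\gamma}{75}\ge\frac{(\sigma+\sqrt T)\gamma}{100}.
\]
This proves \eqref{eq:gap} in both cases.

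Since $F$ is convex and $F(\zeta)\le F(0)$, we have $F(x)\ge F(0)$ for all
$x\le0$. By \eqref{eq:gap}, the inequality of the theorem holds as soon as the
output has $\xi_j\hat\vartheta_j\le0$ for some $j$.

\paragraph{The oracle.}
Draw $\xi$ uniformly at random. Given $\theta$, the oracle sorts all $2d$ pairs
$(j,z)$ by decreasing $F(zB\vartheta_j)$, breaking ties in a fixed order. It
scans the list until it meets a pair with $z=\xi_j$, and returns the model that
moves to this pair with probability one. This oracle is exact.

Call $\xi_j$ \emph{exposed} once a pair with index $j$ has been scanned. The scan
order and the oracle's answers depend only on the algorithm's randomness and on
the exposed signs. Given these, the unexposed signs remain independent and
uniform. Each new exposure thus ends the current scan with probability $1/2$, so
one call exposes at most two signs in expectation.

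By Markov's inequality, with probability at least $3/4$ the $n$ calls expose at
most $8n$ signs, and so leave at least $8$ unexposed. In that event, the
conditional probability that $\xi_j\hat\vartheta_j>0$ for every unexposed $j$ is
at most $2^{-8}$. The inequality of the theorem therefore holds with probability
at least $\frac34(1-2^{-8})>\frac12$ over $\xi$ and the algorithm. Averaging over
$\xi$ gives one fixed $\xi$ with the same property.
\end{proof}

\end{document}
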